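# The Cost of Inserting a Data Point in Byzantine-Resilient Coded Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact matrix-vector multiplication on $m$ workers, $t$ of which are Byzantine, when the rows of the matrix are data points in $\mathbb R^d$ that arrive one at a time. Each point is encoded by a source that sees no other point, and workers do not communicate with each other. The scheme of Data, Song and Diggavi has the minimum download per query and sends every new point to $2t+1$ workers. We determine how far this insertion cost can be reduced when the download may exceed the minimum by a factor $1+\gamma$, with $0\le\gamma\le1$.

Let $k(\gamma)$ be the least $k$ with $\binom{2t}{k}\le\gamma\binom mk$, and let $t/m$ be bounded away from $1/2$. Every scheme whose messages are continuously differentiable in the data sends at least $(k(\gamma)-O(1))d$ numbers per insertion on average, and at least $(2t+1)d$ if $\gamma=0$. Conversely, for $d\ge t$ and long enough streams, a linear scheme sends at most $(k(\gamma)+O(\log^* t))d$ numbers per insertion. Its storage is also within a factor $1+\gamma$ of the minimum. Thus $2t+1$ copies are necessary at the minimum download, while $O(\log^*t)$ suffice for every fixed $\gamma>0$.

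A second linear scheme spreads each insertion evenly. As $m\to\infty$, it sends at most $\lceil d/m^{1-o(1)}\rceil$ numbers to each worker, and on long streams its download and storage are within a factor $1+o(1)$ of the minimum. The exponent of $m$ is optimal.

## 1 Introduction

In coded distributed optimization, a master trains a model on data held in encoded form by workers that it does not fully trust. For a generalized linear model with data matrix $\mathbf X\in\mathbb R^{n\times d}$, a gradient requires two matrix-vector (MV) products, $\mathbf{Xw}$ and $\mathbf X^T\mathbf u$. Data, Song and Diggavi [DSD21] compute both exactly when $t$ of the $m$ workers are Byzantine. With $q=m-2t$, a worker stores about $nd/q$ numbers for each product and returns about $n/q$ numbers for the first. These amounts meet the Singleton bound.

Training data often keep arriving, from many devices, after the system has been set up. The encoding of [DSD21] accommodates this, but the two products behave differently. For $\mathbf X^T\mathbf u$, a new point is cut into $q$ pieces and each worker receives one co$\vphantom{d}$ded piece. For $\mathbf{Xw}$, the whole point must reach $2t+1$ workers. When $t$ is proportional to $m$, an insertion therefore costs $\Theta(m)$ times the size of the point, although the stored data grow by only a constant times that size.

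Section 6.2 of [DSD21] regards the resulting update time $O((2t+1)d)$ as best possible, because it matches the offline encoding time of the same code. This leaves open whether another code could do better. The obstacle is that a small download seems to require adding whole points together, while a small upload requires cutting points into pieces.

### 1.1 Our Contributions

We measure an insertion by the number of reals sent. The *slack* $\gamma$ of a scheme is the fraction by which its download exceeds the minimum. Throughout, a source sees only its own point and workers do not exchange messages. In this summary $t/m$ is bounded away from $1/2$.

- **A lower bound (Theorem 1).** Every scheme with continuously differentiable messages uploads at least $(k(\gamma)-O(1))d$ numbers per point on average, even with unlimited storage and computation. At $\gamma=0$ the bound is exactly $(2t+1)d$, so the insertion cost of [DSD21] is optimal for its download.
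- **A matching scheme (Theorem 2).** For $d\ge t$, $0<\gamma\le 1$ and long streams, $(k(\gamma)+O(\log^*t))d$ numbers suffice. This determines the trade-off up to an additive $O(\log^*t)$ copies. For fixed $\gamma$, the block length is polynomial and decoding takes nearly linear time.
- **A balanced scheme (Theorem 3).** For large $m$ and long streams, slack $o(1)$ is possible when no worker receives more than $\lceil d/m^{1-o(1)}\rceil$ numbers about any point.

We do not know whether the $\log^*t$ term is necessary. The constructions are asymptotic and their constants are large. As in [DSD21], arithmetic on reals is exact and has unit cost.

### 1.2 Paper Organization

Section 2 gives the model and the theorems, and Section 3 discusses earlier work. Sections 4, 5 and 6 prove Theorems 1, 2 and 3. Section 7 applies the constructions to gradient and coordinate descent.

### 1.3 Notation

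We write $[n]=\{1,\dots,n\}$ and denote the standard basis of $\mathbb R^n$ by $\mathbf e_1,\dots,\mathbf e_n$. We let $\log^*t$ be the least $l\ge1$ for which $l$ applications of $\log_2$ take $t$ to at most $1$. Constants in $O_\delta(\cdot)$ depend only on $\delta$. To *cut* a vector of $\mathbb R^d$ into $h$ pieces means to pad it with zeros and split it into $h$ vectors of length $\lceil d/h\rceil$.

## 2 Problem Setting and Our Results

Fix $t\ge1$ and $m>2t$, and put $q=m-2t$ and $\beta=2t/m$. The rows of $\mathbf X$ are the points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$.

### 2.1 Streaming Matrix-Vector Multiplication

A scheme supports two operations.

- **Insertion.** The source of $\mathbf x_i$ knows only $i$ and $\mathbf x_i$. It sends a message $E_{ij}(\mathbf x_i)\in\mathbb R^{\rho_{ij}}$ to worker $j$, where $\rho_{ij}=0$ is allowed.
- **Query.** The master broadcasts $\mathbf w\in\mathbb R^d$. Worker $j$ replies with $r_j$ reals, computed from $\mathbf w$ and the messages it has received. From $\mathbf w$ and the replies alone, the master must output $\mathbf{Xw}$.

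The maps are deterministic and the lengths $\rho_{ij},r_j$ are fixed in advance. A scheme is *smooth* if each $E_{ij}$ is $C^1$ and, for each fixed $\mathbf w$, each reply is a $C^1$ function of the received messages. The decoder and the dependence on $\mathbf w$ may be arbitrary. Some regularity is needed to prevent packing many reals into one. Linear schemes are smooth.

We define the *upload* $U$ and the *peak upload* $\rho$ by
$$U=\frac1{nd}\sum_{i,j}\rho_{ij},\qquad \rho=\max_{i,j}\rho_{ij}.$$
A scheme has *slack* $\gamma$ if $\sum_j r_j\le(1+\gamma)\frac mq n$. Smooth schemes cannot have negative slack (Lemma 2).

Our constructions are linear and treat consecutive *blocks* of $N$ points separately. Points that have not yet arrived count as zero, so queries can be answered at any time. We write $\bar n=N\lceil n/N\rceil$. Storage counts only numbers that depend on the data.

### 2.2 Adversary Model

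The sources and the master are honest. In each query, an adversary who knows the scheme and the data chooses a set $\mathcal I$ of at most $t$ workers and replaces their replies arbitrarily. The output must be correct for every $\mathbf X$, every $\mathbf w$ and every attack.

### 2.3 Our Approach to the Lower Bound

Define
$$\beta_k=\binom{2t}{k}\Big/\binom mk\quad(0\le k\le 2t),\qquad \beta_k=0\quad(k>2t),\qquad k(\gamma)=\min\{k:\beta_k\le\gamma\}.$$
Thus $\beta_k$ is the probability that a uniformly random set of $q$ workers misses $k$ given workers. Since $\beta_k=\prod_{l<k}\frac{2t-l}{m-l}$ for $k\le 2t$, we have
$$\beta_{k+c}\le\beta^c\beta_k\qquad\text{for all integers }k,c\ge0.\tag{1}$$

The replies of any $q$ workers must determine $\mathbf{Xw}$. A point sent in full to only $k$ workers has no full copy in a random $q$-set with probability $\beta_k$. We show that such points force the replies of that set to be longer than $n$ in total.

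**Theorem 1 (Lower Bound).** *Every smooth scheme with slack $\gamma\ge0$ has the following properties.*

1. *It satisfies $\beta_{\lceil U\rceil+2}\le192\,(m/q)^5\gamma$. Consequently, if $2t\le(1-\delta)m$ with $\delta>0$, then $U\ge k(\gamma)-O_\delta(1)$.*
2. *If $\gamma=0$, then for every $i$ at least $2t+1$ workers have $\rho_{ij}\ge d$.*
3. *Its peak upload is at least $d/(1+\gamma q)$.*

### 2.4 Our Approach to Reducing the Upload

**Two simple approaches.** Suppose that worker $j$ stores $\mathbf S_j\mathbf X$ for a fixed matrix $\mathbf S_j$. Every point must influence at least $2t+1$ workers, and each of them needs the whole point. Hence $U\ge2t+1$, however large the slack is. Alternatively, one can cut each point into $\Theta(t)$ pieces and use a MatDot code [DFH+20]. This gives $U=O_\delta(1)$, but downloads $\Theta(t)$ numbers per point.

We combine the two. A few full copies of each point give almost all entries of $\mathbf{Xw}$ with almost no slack. Coded pieces then supply syndromes that correct the remaining entries. Finer pieces tolerate more faults but cost more download, so we use a tower of piece sizes, with finer pieces correcting fewer errors.

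**Theorem 2 (Upload).** *Let $\delta>0$, $2t\le(1-\delta)m$, $0<\gamma\le1$ and $d\ge t$. There is a linear scheme, with block length $N$ depending only on $m,t,\delta,\gamma$, with the following guarantees.*

- *Every insertion sends at most $\big(k(\gamma)+O_\delta(\log^*t)\big)d$ numbers in total.*
- *Each worker replies with at most $(1+\gamma)\bar n/q$ numbers.*
- *Each worker stores at most $(1+\gamma)\bar nd/q$ numbers and performs $O(\bar nd/q)$ operations per query.*

*For fixed $\delta$ and $\gamma$, the following also hold.*

- *$N=O(m^6)$, and the master decodes with $\bar n\cdot\mathrm{polylog}(m)$ operations.*
- *Insertions can be done with $d\cdot\mathrm{polylog}(m)$ amortized operations over all machines, at the price of an additive $d\cdot\mathrm{poly}(m)$ in the workers' storage and query time.*

**Remark 1 (The trade-off).** Under the hypotheses of Theorem 2, when $N$ divides $n$, the least upload $U^*(\gamma)$ of a smooth scheme with slack $\gamma$ satisfies
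$$k(\gamma)-O_\delta(1)\ \le\ U^*(\gamma)\ \le\ k(\gamma)+O_\delta(\log^*t).$$
By (1), $k(\gamma)\le\lceil\log(1/\gamma)/\log(1/\beta)\rceil$. This is an equality up to $O_\delta(1)$ when $k(\gamma)\le\sqrt{2t}$, because $\beta_k\ge\beta^k(1-k^2/4t)$.

**Remark 2 (Comparison with [DSD21]).** Take $t=m/3$. The scheme of [DSD21] has $U=2m/3+1$. On long streams, any fixed slack reduces this to $O(\log^*m)$, and slack $m^{-100}$ reduces it to $\Theta(\log m)$. An upload of order $m$ is necessary only when the slack is exponentially small. For very small $\gamma$, however, our blocks are long, and our decoder searches over subsets of $\min\{m,O_\delta(\gamma^{-3})\}$ workers.

### 2.5 Our Approach to Reducing the Peak Upload

Theorem 2 still sends full copies to a few workers. To avoid this, we cut every point and let the encoding of its pieces depend on its index. The replies become evaluations of a single polynomial of degree less than $q$. A construction on lattice points near a sphere confines all unwanted cross terms to a small fraction of the coefficients.

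**Theorem 3 (Peak Upload).** *For every $0<\alpha<1$ there are $c>0$ and $q_0$ such that, whenever $q\ge q_0$, there is a linear scheme with block length $N\le q$ and the following guarantees.*

- *Every insertion sends at most $\lceil d/q^{1-\alpha}\rceil$ numbers to each worker.*
- *Each worker replies with at most $(1+q^{-c})\bar n/q$ numbers.*
- *Each worker stores at most $(1+q^{-c})\bar nd/q$ numbers and performs $O(\bar nd/q)$ operations per query.*
- *The master performs one Reed–Solomon decoding of length $m$ per block.*

By part 3 of Theorem 1, the exponent of $q$ in the first item cannot exceed $1$ at bounded slack.

## 3 Related Work

### 3.1 Coded Matrix-Vector Multiplication

MDS-coded multiplication [LLP+18], Lagrange coding [YLR+19], convolutional coding [DRV19] and the code of [DSD21], when used to compute $\mathbf{Xw}$, store linear combinations of whole rows. As noted in Section 2.4, such codes have $U\ge2t+1$. Wang et al. [WLSY19] study the corresponding sparsity bound for stragglers. They, and Mallick et al. [MCS+19], obtain sparser codes by asking for recovery only with high probability. Our guarantees hold for every attack. Our lower bound also allows points to be cut and encoded nonlinearly, in which case counting nonzero coefficients says nothing.

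Generalized PolyDot codes [DBJ+18] and entangled polynomial codes [YMA20] give the closest earlier trade-off that we know. They divide $\mathbf X$ into $a\times b$ submatrices, where $ab+b-1\le q$. Used for streaming, they send $d/b$ numbers to each worker and download at least $b$ times the minimum. With a constant download overhead, their peak upload is thus $\Omega(d)$ and their upload is $\Omega(t)$. Theorem 2 reduces the latter to $O(\log^*t)$, and Theorem 3 reduces the former to $d/q^{1-o(1)}$, both with nearly minimum download.

Shutty and Wootters [SW21] reduce the download needed to evaluate a linear function of Reed–Solomon-encoded data over finite fields. They do not address the trade-off above.

### 3.2 Update-Efficient Codes

Decentralized erasure codes [DPR06] and update-efficient codes [ASV10, MCW14] connect each message symbol to logarithmically many code symbols, under random faults. Against worst-case faults, every update must change a number of symbols proportional to the number of faults [MCW14]. Our insertions also reach more than $2t$ workers, but most receive very little. For storage alone this is easy, since each point can be cut and encoded separately. The difficulty here comes from the queries.

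### 3.3 Techniques

Section 5 uses MatDot codes [DFH+20] as a component and groups workers as in Alon, Edmonds and Luby [AEL95]. Recovering most symbols with a sparse code and the rest with an outer code is the principle of Raptor codes [Sho06]. Towers of parameters leading to $\log^*$ are familiar from bounded-depth encoders [GHK+13].

Section 6 adapts Behrend's sphere argument [Beh46] and the concentration idea with which Alon, Moitra and Sudakov [AMS13] decompose nearly complete graphs into large induced matchings. Behrend sets have been used in coded computing for batch matrix multiplication [CMS24].

## 4 Our Lower Bound

In this section we prove Theorem 1. Fix a smooth scheme with slack $\gamma$. For $\mathcal B\subseteq[m]$, put $\rho_i(\mathcal B)=\sum_{j\in\mathcal B}\rho_{ij}$.

### 4.1 Reducing to Linear Maps

**Lemma 1.** *There are a nonzero $\mathbf w\in\mathbb R^d$, subspaces $V_{ij}\subseteq\mathbb R^d$ and linear maps $A_j:\mathbb R^{n\times d}\to\mathbb R^{r_j}$ with the following properties, where $A_{\mathcal T}=(A_j)_{j\in\mathcal T}$.*

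- *(a) If $\mathbf x\perp V_{ij}$, then $A_j(\mathbf e_i\mathbf x^T)=\mathbf 0$.*
- *(b) If $|\mathcal T|=q$ and $A_{\mathcal T}(\mathbf H)=\mathbf 0$, then $\mathbf{Hw}=\mathbf 0$.*
- *(c) If $\rho_i(\mathcal B)<d$, then $\mathbf w\notin\sum_{j\in\mathcal B}V_{ij}$.*

*Proof.* The rank of a continuous matrix function is lower semicontinuous. So every nonempty open set contains a nonempty open subset on which finitely many given $C^1$ maps all have constant rank.

Choose a nonempty open set $O\subseteq\mathbb R^{n\times d}$ on which all the maps $\mathbf X\mapsto(E_{ij}(\mathbf x_i))_{j\in\mathcal B}$ have constant rank. Let $V_{ij}(\mathbf X)$ be the row space of the Jacobian of $E_{ij}$ at $\mathbf x_i$. At a fixed point of $O$, the sums $\sum_{j\in\mathcal B}V_{ij}(\mathbf X)$ with $\rho_i(\mathcal B)<d$ are finitely many proper subspaces. Choose a nonzero $\mathbf w$ outside all of them. Appending $\mathbf w^T$ to any of the corresponding Jacobians raises its rank at that point. By semicontinuity and the choice of $O$, the same holds on a neighborhood $O'\subseteq O$.

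Let $F_j(\mathbf X)$ be the honest reply of worker $j$ to $\mathbf w$. Choose $\mathbf X_0\in O'$ near which every $F_{\mathcal T}=(F_j)_{j\in\mathcal T}$ has constant rank. Put $V_{ij}=V_{ij}(\mathbf X_0)$, and let $A_j$ be the derivative of $F_j$ at $\mathbf X_0$. Property (c) holds by construction, and (a) follows from the chain rule.

For (b), suppose first that $F_{\mathcal T}(\mathbf X)=F_{\mathcal T}(\mathbf X')$. Split the other $2t$ workers into two sets of size $t$. Let one set reply according to $\mathbf X$ and the other according to $\mathbf X'$. The resulting replies can arise from either matrix, so $\mathbf{Xw}=\mathbf X'\mathbf w$. Now, by the constant rank theorem, each $\mathbf H\in\ker A_{\mathcal T}$ is tangent at $\mathbf X_0$ to a curve on which $F_{\mathcal T}$ is constant. The product $\mathbf{Xw}$ is constant on this curve, so $\mathbf{Hw}=\mathbf 0$. ∎

### 4.2 The Download Caused by Cutting Points

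For a set $\mathcal T$ of $q$ workers, put $g_{\mathcal T}=\sum_{j\in\mathcal T}r_j-n$. For a uniformly random such set, the definition of slack gives
$$\mathbb E\,g_{\mathcal T}\le\gamma n.\tag{2}$$

**Lemma 2.** *Let $|\mathcal T|=q$. Then $g_{\mathcal T}\ge0$. Moreover, let $\mathcal B_1,\dots,\mathcal B_p$ partition $\mathcal T$, with empty parts allowed, and let*
$$\mathcal R=\{i\in[n]:\rho_i(\mathcal B_c)<d\text{ for all }c\in[p]\}.$$
*Then $|\mathcal R|\le(p-1)g_{\mathcal T}$.*

*Proof.* By Lemma 1(b), the rule $A_{\mathcal T}(\mathbf H)\mapsto\mathbf{Hw}$ defines a linear map from the image of $A_{\mathcal T}$ onto $\mathbb R^n$. Its kernel is
$$G=\{A_{\mathcal T}(\mathbf H):\mathbf{Hw}=\mathbf 0\}.$$
Hence $0\le\dim G\le g_{\mathcal T}$.

Fix $\mathbf x$ with $\langle\mathbf x,\mathbf w\rangle=1$ and put $\mathbf v_i=A_{\mathcal T}(\mathbf e_i\mathbf x^T)$. The map above sends $\mathbf v_i$ to $\mathbf e_i$, so the $\mathbf v_i$ are linearly independent modulo $G$.

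Let $G_c$ be the projection of $G$ on the replies of the workers in $\mathcal B_c$, and let $G^+=G_1\oplus\dots\oplus G_p$. Then $G\subseteq G^+$ and $\dim(G^+/G)\le(p-1)\dim G$. It therefore suffices to show that $\mathbf v_i\in G^+$ for each $i\in\mathcal R$.

Fix $i\in\mathcal R$ and $c\in[p]$. By Lemma 1(c), there is an $\mathbf x'$ orthogonal to $\sum_{j\in\mathcal B_c}V_{ij}$ with $\langle\mathbf x',\mathbf w\rangle=1$. The vector $A_{\mathcal T}(\mathbf e_i(\mathbf x-\mathbf x')^T)$ lies in $G$. By Lemma 1(a), it agrees with $\mathbf v_i$ on $\mathcal B_c$. So the projection of $\mathbf v_i$ on $\mathcal B_c$ lies in $G_c$, as required. ∎

### 4.3 Averaging over the Surviving Workers

A worker that receives almost a full copy behaves much like one that receives a full copy. The next claim chooses where to draw the line.

**Claim 1.** *Fix $i$, and put $s_j=\rho_{ij}/d$ and $u=\lfloor\sum_js_j\rfloor$. There are an integer $\lambda\ge1$ and a set $\mathcal F$ of $u+2-\lambda$ workers with the following property. If the workers outside $\mathcal F$ are colored independently and uniformly with $4\lambda^4$ colors, then with probability at least $1/2$ every color class has $\sum s_j<1$.*

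*Proof.* Order the workers so that $s_1\ge s_2\ge\cdots$, and extend the sequence by zeros. For $0\le f\le u+1$, consider the inequality
$$s_{f+1}\le1-\frac1{2(u+2-f)^2}.\tag{3}$$
If (3) fails for all $f<f'$, then $s_1+\dots+s_{f'}\ge f'-\pi^2/12>f'-1$. For $f'=u+2$ this contradicts the definition of $u$. So there is a least $f$ satisfying (3), and $f\le m$.

Put $\mathcal F=[f]$ and $\lambda=u+2-f$. The workers outside $\mathcal F$ have $s_j\le1-1/(2\lambda^2)$, and their values sum to less than $(u+1)-(f-1)=\lambda$.

Let $Z$ be the sum of $s_js_{j'}$ over ordered pairs of distinct workers outside $\mathcal F$ that have the same color. Then $\mathbb EZ\le\lambda^2/(4\lambda^4)=1/(4\lambda^2)$. A color class with sum $S\ge1$ contributes at least
$$S^2-\Big(1-\frac1{2\lambda^2}\Big)S\ \ge\ \frac1{2\lambda^2}$$
to $Z$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* **Part 1.** Let $u_i,\lambda_i,\mathcal F_i$ be given by Claim 1 for point $i$. Fix $\lambda\ge 1$. Choose a uniformly random $q$-set $\mathcal T$ and, independently, a random coloring of $[m]$ with $4\lambda^4$ colors. Partition $\mathcal T$ by color.

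A point with $\lambda_i=\lambda$ belongs to the set $\mathcal R$ of Lemma 2 if $\mathcal T$ misses $\mathcal F_i$ and the event of Claim 1 occurs. This has probability at least $\frac12\beta_{u_i+2-\lambda}$. By Lemma 2 and (2),
$$\sum_{i:\lambda_i=\lambda}\beta_{u_i+2-\lambda}\le8\lambda^4\gamma n.$$
Multiply by $\beta^\lambda$, apply (1), and sum over $\lambda$:
$$\frac1n\sum_{i=1}^n\beta_{u_i+2}\le8\gamma\sum_{\lambda\ge1}\lambda^4\beta^\lambda\le\frac{192\,\gamma}{(1-\beta)^5}=192\Big(\frac mq\Big)^5\gamma.\tag{4}$$

The difference $\beta_k-\beta_{k+1}$ equals $\binom{m-k-1}{q-1}/\binom mq$ for $k\le2t$ and is zero afterwards. It is nonincreasing in $k$, so the piecewise linear extension of $k\mapsto\beta_k$ is convex and nonincreasing. The average of the $u_i$ is at most $U$. By Jensen's inequality, the left side of (4) is therefore at least $\beta_{\lceil U\rceil+2}$.

If $2t\le(1-\delta)m$, choose an integer $c=O_\delta(1)$ with $(1-\delta)^c\le\delta^5/192$. Then (1) gives $\beta_{\lceil U\rceil+2+c}\le\gamma$, so $k(\gamma)\le U+3+c$.

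**Part 2.** If $\gamma=0$, then (2) and Lemma 2 give $g_{\mathcal T}=0$ for every $\mathcal T$. Partitioning $\mathcal T$ into singletons gives $\mathcal R=\emptyset$. So for each $i$, every $q$-set contains a worker with $\rho_{ij}\ge d$. There are thus at least $m-q+1=2t+1$ such workers.

**Part 3.** We may assume $1\le\rho<d$. Put $h=\lceil d/\rho\rceil-1\ge1$, so that $h\rho<d$. Choose $\mathcal T$ with $g_{\mathcal T}\le\gamma n$ and partition it into $\lceil q/h\rceil$ sets of size at most $h$. Then $\mathcal R=[n]$, and Lemma 2 gives $n\le(q/h)\gamma n$. Hence $d/\rho\le h+1\le\gamma q+1$. ∎

## 5 Our Solution for Small Upload

In this section we prove Theorem 2, so $2t\le(1-\delta)m$ and $d\ge t$. We build an exact scheme with constant download overhead, and a scheme with almost no overhead that gets a few entries wrong. We then combine them.

### 5.1 Tools

We use two standard facts about Reed–Solomon codes.

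- **R.1** A polynomial of degree less than $a$ can be recovered from its values at $h$ distinct points if at most $(h-a)/2$ values are wrong.
- **R.2** A vector $\mathbf z\in\mathbb R^M$ can be recovered from an estimate with at most $e$ wrong entries, together with the $2e$ *syndromes* $\sum_{v=1}^Mv^cz_v$, $0\le c<2e$.

Evaluation, syndrome computation and both recoveries take a number of operations linear in the input and output length, up to a polylogarithmic factor, by fast polynomial arithmetic [GG13]. When a hypothesis fails, we let the decoder return an arbitrary answer of the right length.

**Lemma 3.** *Let $1\le h\le m$, $M\ge1$ and $\eta>0$. There are $h$-subsets $\mathcal J_1,\dots,\mathcal J_M$ of $[m]$ such that, for every $\mathcal I$ of size at most $t$, fewer than $6M\exp(-2\eta^2h)+m+1$ of them satisfy $|\mathcal J_v\cap\mathcal I|>(t/m+\eta)h$.*

*Proof.* Choose the sets independently and uniformly, and fix $\mathcal I$. By Hoeffding's inequality for sampling without replacement [Hoe63], each set exceeds the threshold with probability at most $\exp(-2\eta^2h)$. A sum $Z$ of independent indicators satisfies $\Pr[Z\ge R]\le2^{-R}$ for $R\ge6\mathbb EZ$ [MU05, Theorem 4.4]. So the conclusion fails for this $\mathcal I$ with probability at most $2^{-m-1}$. There are at most $2^m$ choices of $\mathcal I$. ∎

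**Sharing a vector in a group.** We use the MatDot code [DFH+20] as follows. Let $\mathcal J$ be a group of $h$ workers with $4/\delta\le h\le4t$, and put $\kappa=\lfloor\delta h/4\rfloor\ge\delta h/8$. Cut $\mathbf x$ and $\mathbf w$ into $\kappa$ pieces and define
$$\mathbf x(\zeta)=\sum_{u=0}^{\kappa-1}\mathbf x^{(u)}\zeta^u,\qquad\mathbf w(\zeta)=\sum_{u=0}^{\kappa-1}\mathbf w^{(u)}\zeta^{\kappa-1-u}.$$
To *share* $\mathbf x$ in $\mathcal J$, send $\mathbf x(j)$ to each $j\in\mathcal J$. This takes $h\lceil d/\kappa\rceil\le(8/\delta+4)d$ numbers.

To answer a query for a shared vector, worker $j$ returns the single number $\langle\mathbf x(j),\mathbf w(j)\rangle$. These numbers are values of a polynomial of degree less than $2\kappa$ whose coefficient of $\zeta^{\kappa-1}$ is $\langle\mathbf x,\mathbf w\rangle$. Call $\mathcal J$ *good* if $|\mathcal J\cap\mathcal I|\le(1/2-\delta/4)h$, and *bad* otherwise. By R.1, the master recovers $\langle\mathbf x,\mathbf w\rangle$ from a good group.

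Sharing is linear. Hence the members of a group can locally form shares of any linear combination of the vectors shared in that group.

### 5.2 An Exact Scheme with Constant Overhead

Let $h^*=\min\{m,4t\}$. Every group of size $h^*$ is good. Put $\psi(h)=2^{\lceil\sqrt h\rceil}$, and choose an integer $h_1\ge4/\delta$, depending only on $\delta$, such that
$$\psi(h)\ge h^2\quad\text{and}\quad\psi(h)\exp(-\delta^2h/8)\le1/h\qquad\text{for all }h\ge h_1.\tag{5}$$
If $h^*<h_1$, then $t=O_\delta(1)$. In that case the scheme of [DSD21], a systematic Reed–Solomon code with $N=q$, already proves Theorem 2. So assume $h^*\ge h_1$.

**Lemma 4.** *There is a linear scheme for $m^4$ points that uploads $O_\delta(d\log^*t)$ numbers for each point and downloads at most $C_0m^4$ numbers in total, where $C_0=h_1+24$.*

*Proof.* Define $h_{l+1}=\min\{\psi(h_l),h^*\}$, and stop at the first $L$ with $h_L=h^*$. By (5), $\psi(\psi(h))\ge2^h$ for $h\ge h_1$, so $L=O(\log^*t)$. Also $\sum_{l<L}1/h_l\le1$ and $\sum_{l\le L}h_l\le3m$.

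Put $M=m^2$. For each level $l\in[L]$, take $M$ groups of size $h_l$ from Lemma 3 with $\eta=\delta/4$. Since $t/m+\delta/4\le1/2-\delta/4$, the number of bad groups at level $l$ is at most
$$e_l=\lfloor6M\exp(-\delta^2h_l/8)\rfloor+m+1.$$
At level $L$ there are none.

*Encoding.* Arrange the points in an $M\times M$ grid. The *lines* of level $l$ are the rows of the grid if $l$ is odd, and its columns if $l$ is even. Assign the $M$ groups of level $l$ to these $M$ lines. At each level, a source shares its point in the group of the line containing that point. This costs $O_\delta(dL)$ numbers.

A group of level $1$ keeps its shares of all $M$ points of its line. A group of level $l\ge2$, whose line contains the points $\mathbf y_1,\dots,\mathbf y_M$, keeps only shares of the $2e_{l-1}$ vectors $\sum_vv^c\mathbf y_v$, $0\le c<2e_{l-1}$. Each group answers a query for every vector it keeps.

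*Decoding.* The master maintains an estimate of the grid of inner products with $\mathbf w$. We show that after level $l$, every wrong entry lies on a line of level $l$ whose group is bad.

At level $1$, the master decodes each line from its group, so the assertion holds. Each line of level $l\ge2$ meets each line of level $l-1$ once, so it contains at most $e_{l-1}$ wrong entries. If its group is good, the master obtains its $2e_{l-1}$ syndromes and corrects it by R.2. A bad group affects only its own line. This proves the assertion. After level $L$, no wrong entry remains.

*Download.* By (5), the number of reals returned is
$$M^2h_1+\sum_{l=2}^L2Me_{l-1}h_l\ \le\ M^2h_1+12M^2\sum_{l<L}\frac1{h_l}+6Mm(m+1)\ \le\ C_0M^2.\qquad∎$$

### 5.3 An Almost Correct Scheme with Almost No Overhead

We first describe the scheme inside a single group of workers.

**Claim 2.** *Consider $\Delta$ workers, at most $t'$ of them corrupt. Let $q'=\Delta-2t'\ge1$, $1\le k'\le\Delta$ and $r=\binom\Delta{k'}$. One can encode $q'r$ points linearly so that each point is sent in full to $k'$ workers, each worker returns $r$ numbers, and the master's estimate is wrong in at most a fraction $\binom{2t'}{k'}/\binom\Delta{k'}$ of its entries.*

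*Proof.* For each $k'$-set of workers, send $q'$ of the points to all its members. Each worker stores $r$ linear combinations of the points it receives, and returns their inner products with $\mathbf w$. The replies are then linear in the vector $\mathbf z$ of desired inner products. Regard the coefficients of these combinations as independent variables.

Fix a set $\mathcal T$ of $q'$ workers, and call a point *visible* if it was sent to a member of $\mathcal T$. Divide a unit of weight for each visible point equally among its holders in $\mathcal T$. By symmetry, all members of $\mathcal T$ receive the same weight, which is at most $q'r/q'=r$. By integrality of flows, each visible point can be assigned to one of its holders in $\mathcal T$, with at most $r$ points per worker.

Letting each worker store its assigned points shows that, for some values of the coefficients, the replies of $\mathcal T$ determine all visible entries of $\mathbf z$. A corresponding minor is therefore a nonzero polynomial in the coefficients. Choose real coefficients at which these minors are nonzero for all $\mathcal T$ simultaneously.

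The master finds, by exhaustive search over the possible corrupt sets, a vector $\hat{\mathbf z}$ consistent with all but at most $t'$ replies. The vectors $\mathbf z$ and $\hat{\mathbf z}$ give the same honest replies on some set $\mathcal T$ of $q'$ workers. So they agree on all points visible to $\mathcal T$. Exactly $q'\binom{2t'}{k'}$ points are not visible. ∎

To keep this search short, we apply the claim in small groups.

**Lemma 5.** *There is a constant $C_1=C_1(\delta)\ge1$ such that, for all $k\ge1$ and $0<\eta\le\delta/4$, some number $N_0$ of points can be encoded linearly with the following properties.*

- *Each point is sent in full to at most $k$ workers, and to no others.*
- *The total download is at most $(1+4\eta/\delta)\frac mqN_0$.*
- *Under any attack, the master's estimate has at most $(\beta_k+C_1\eta)N_0$ wrong entries.*

*For fixed $\eta$, we have $N_0=O(m)$, and decoding takes $O(N_0)$ operations.*

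*Proof.* Put $\Delta=\lceil\eta^{-3}\rceil$. If $\Delta\ge m$, apply Claim 2 to all $m$ workers, with $t'=t$ and $k'=\min\{k,2t+1\}$.

Otherwise, take $\lceil(m+1)/\eta\rceil$ groups of size $\Delta$ from Lemma 3. In each group, apply Claim 2 to a separate set of points, with
$$t'=\lfloor(t/m+\eta)\Delta\rfloor,\qquad k'=\min\{k,2t'+1\}.$$
Since $q/m\ge\delta$, we have $q'/\Delta\ge\frac qm(1-2\eta/\delta)>0$. The download per point is thus $\Delta/q'\le(1+4\eta/\delta)m/q$.

The fraction of groups with more than $t'$ corrupt members is at most $6\exp(-2/\eta)+\eta\le4\eta$. In each other group, the fraction of wrong entries is at most $(2t'/\Delta)^k\le(\beta+2\eta)^k$. (It is zero if $k>2t'$.)

Finally, $\beta_k\ge\max\{\beta-k/m,0\}^k$, $\ \beta+2\eta\le1-\delta/2$ and $1/m\le\eta$. The mean value theorem gives
$$(\beta+2\eta)^k-\beta_k\ \le\ k(1-\delta/2)^{k-1}(2\eta+k/m)\ \le\ k(k+2)(1-\delta/2)^{k-1}\eta.$$
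The right side is $O_\delta(\eta)$, uniformly in $k$. For fixed $\eta$ all groups have bounded size, which gives the last assertion. ∎

### 5.4 Combining the Two Schemes

Choose an integer $c_0=O_\delta(1)$ with $(1-\delta)^{c_0}\le1/(6C_0)$, and put
$$k=k(\gamma)+c_0,\qquad\eta=\frac{\gamma\delta}{12C_0C_1},\qquad\theta=\beta_k+C_1\eta.$$
By (1), $\theta\le\gamma/(3C_0)$. Take $N_0$ from Lemma 5 and let $e=\lfloor\theta N_0\rfloor$.

Consider $N_0m^4$ points $\mathbf x_{a,b}$, with $a\in[N_0]$ and $b\in[m^4]$. They are encoded in two ways.

1. For each $b$, the points $(\mathbf x_{a,b})_{a\in[N_0]}$ are encoded by Lemma 5.
2. For each $0\le c<2e$, the $m^4$ vectors $\mathbf y_{c,b}=\sum_aa^c\,\mathbf x_{a,b}$, $b\in[m^4]$, are encoded by Lemma 4. The same groups are used for every $c$.

The second encoding needs only one upload per point. Indeed, let $E_{bj}$ be the linear map with which Lemma 4 encodes position $b$ for worker $j$. The source of $\mathbf x_{a,b}$ sends $E_{bj}(\mathbf x_{a,b})$ once. The worker uses this message for all $c$, since
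$$E_{bj}(\mathbf y_{c,b})=\sum_aa^cE_{bj}(\mathbf x_{a,b}).$$

On a query, the first encoding gives the master, for each $b$, an estimate of $(\langle\mathbf x_{a,b},\mathbf w\rangle)_a$ with at most $e$ wrong entries. The second gives all the numbers $\langle\mathbf y_{c,b},\mathbf w\rangle$ exactly. These are the $2e$ syndromes of that vector, so R.2 recovers it.

To balance the workers, a block consists of $m$ copies of this construction, one for each cyclic relabeling of the workers. Thus $N=N_0m^5$.

### 5.5 Resource Requirement Analysis

**Communication.** An insertion sends at most $kd+O_\delta(d\log^*t)$ numbers. The total download per point is at most
$$\Big(1+\frac{4\eta}\delta\Big)\frac mq+2\theta C_0\ \le\ \Big(1+\frac\gamma3\Big)\frac mq+\frac{2\gamma}3\ \le\ (1+\gamma)\frac mq.$$
Because of the relabelings, each worker returns exactly a $1/m$ fraction of it.

**Storage and computation at the workers.** Every number returned by worker $j$ is the inner product of one stored vector, of length at most $d$, with $\mathbf w$ or with an evaluation $\mathbf w(j)$. It therefore accounts for at most $d$ stored numbers and $O(d)$ operations per query. Each stored vector is a fixed linear combination of incoming messages. A worker can add in each message on arrival and then discard it.

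**Running time for fixed $\delta$ and $\gamma$.** Now $N_0=O(m)$, so $N=O(m^6)$. The decoder of Lemma 5 takes $O(1)$ operations per point. All other decoding steps are instances of R.1 and R.2 of size $\mathrm{poly}(m)$, and their total size per block is $O(NL)$. This gives $\mathrm{polylog}(m)$ operations per point.

A source computes its shares with $d\cdot\mathrm{polylog}(m)$ operations by fast evaluation. In the first encoding, each full copy is added to $O(1)$ stored vectors. For the second, let each worker keep the messages of the current block and combine them when the block is complete. This consists of syndrome computations, first over $a$ and then along lines, and costs $\mathrm{polylog}(m)$ operations per number received. Until then, the worker forms the combinations afresh at each query. The incomplete block adds $d\cdot\mathrm{poly}(m)$ to its storage and query time. This completes the proof of Theorem 2. ∎

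## 6 Our Solution for Small Peak Upload

In this section we prove Theorem 3. Put $\epsilon=1/\lceil6/\alpha\rceil$. Fix a multiple $K$ of $1/\epsilon$ so large that
$$(\epsilon K)^{1-3\epsilon}\ge10K^{1-4\epsilon}.\tag{6}$$

### 6.1 Choosing the Exponents

**Lemma 6.** *There is a $c_1=c_1(\alpha)>0$ such that the following holds for all large $s$, with $\mathcal Q=\{0,\dots,K-1\}^s$. There is a set $\mathcal P\subseteq\mathcal Q$ of size at least $(1-3\exp(-c_1s))K^s$, and for each $\mathbf p\in\mathcal P$ a set $\mathcal S_{\mathbf p}\subseteq\mathcal Q$ of size at least $K^{(1-4\epsilon)s}$, such that*
$$\mathbf p+\mathbf a-\mathbf a'\in\mathcal Q\setminus\mathcal P\qquad\text{for all distinct }\mathbf a,\mathbf a'\in\mathcal S_{\mathbf p}.$$

*Proof.* Let $\mu$ be the mean of $\|\mathbf p\|_2^2$ over $\mathcal Q$. Call coordinate $l$ of $\mathbf p$ *interior* if $\epsilon K\le p_l\le K-1-\epsilon K$. A uniformly random coordinate is interior with probability $1-2\epsilon$. Let $\mathcal P$ consist of the points with at least $(1-3\epsilon)s$ interior coordinates and with $\big|\|\mathbf p\|_2^2-\mu\big|\le s/2$. By Hoeffding's inequality, $\mathcal P$ omits at most a fraction $\exp(-2\epsilon^2s)+2\exp(-s/(2K^4))$ of $\mathcal Q$.

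Fix $\mathbf p\in\mathcal P$. Consider the vectors $\mathbf a$ that have entries in $\{0,\dots,\epsilon K-1\}$ on the interior coordinates of $\mathbf p$ and are zero elsewhere. There are at least $(\epsilon K)^{(1-3\epsilon)s}$ of them. The inner product $\langle\mathbf p,\mathbf a\rangle$ takes at most $sK^2$ values. Keep the vectors with the most frequent value.

The number of $\mathbf v\in\mathbb Z^s$ with $\|\mathbf v\|_2^2\le s$ is at most
$$\sum_{\mathbf v\in\mathbb Z^s}\exp(s-\|\mathbf v\|_2^2)=\Big(\sum_{v\in\mathbb Z}\exp(1-v^2)\Big)^s<5^s.$$
So we can greedily select at least a $5^{-s}$ fraction of the kept vectors with pairwise squared distances greater than $s$. Call this set $\mathcal S_{\mathbf p}$. By (6),
$$|\mathcal S_{\mathbf p}|\ge\frac{2^s}{sK^2}K^{(1-4\epsilon)s}\ge K^{(1-4\epsilon)s}$$
for large $s$.

Let $\mathbf a\ne\mathbf a'$ belong to $\mathcal S_{\mathbf p}$. Adding $\mathbf a-\mathbf a'$ to $\mathbf p$ changes only interior coordinates, each by less than $\epsilon K$, so the result lies in $\mathcal Q$. Since $\mathbf a-\mathbf a'$ is orthogonal to $\mathbf p$,
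$$\|\mathbf p+\mathbf a-\mathbf a'\|_2^2=\|\mathbf p\|_2^2+\|\mathbf a-\mathbf a'\|_2^2>\mu+s/2.$$
Hence the result is not in $\mathcal P$. ∎

### 6.2 Encoding and Decoding

Apply Lemma 6 with $s=\lfloor(1-\epsilon)\log_Kq\rfloor$, and put $B=\lfloor q/K^s\rfloor$ and $h=\lceil q^{1-\alpha}\rceil$. For large $q$,
$$|\mathcal S_{\mathbf p}|\ge(q^{1-\epsilon}/K)^{1-4\epsilon}\ge q^{1-6\epsilon}\ge q^{1-\alpha}.$$
So we can choose distinct $\mathbf a_{\mathbf p,1},\dots,\mathbf a_{\mathbf p,h}\in\mathcal S_{\mathbf p}$. The additive map $\nu(\mathbf a)=\sum_{l=1}^sa_lK^{l-1}$ restricts to a bijection from $\mathcal Q$ to $\{0,\dots,K^s-1\}$.

A block has $N=B|\mathcal P|$ points $\mathbf x_{b,\mathbf p}$, with $0\le b<B$ and $\mathbf p\in\mathcal P$. Cut the points and $\mathbf w$ into $h$ pieces. The source of $\mathbf x_{b,\mathbf p}$ sends worker $j$ the vector
$$\mathbf y_{b,\mathbf p,j}=\sum_{u=1}^hj^{\nu(\mathbf a_{\mathbf p,u})}\,\mathbf x_{b,\mathbf p}^{(u)}.$$
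On a query, worker $j$ returns one number for the block:
$$\sum_{b,\mathbf p}\sum_{v=1}^hj^{\,bK^s+\nu(\mathbf p)-\nu(\mathbf a_{\mathbf p,v})}\big\langle\mathbf y_{b,\mathbf p,j},\mathbf w^{(v)}\big\rangle.\tag{7}$$
This number is $\Phi(j)$, where
$$\Phi(\zeta)=\sum_{b,\mathbf p}\sum_{u,v}\big\langle\mathbf x^{(u)}_{b,\mathbf p},\mathbf w^{(v)}\big\rangle\,\zeta^{\,bK^s+\nu(\mathbf p+\mathbf a_{\mathbf p,u}-\mathbf a_{\mathbf p,v})}.$$

By Lemma 6, every exponent lies in $\{0,\dots,BK^s-1\}$. So $\Phi$ is a polynomial of degree less than $q$, and the master recovers it by R.1 despite $t=(m-q)/2$ wrong replies. Again by Lemma 6, no term with $u\ne v$ has an exponent of the form $b'K^s+\nu(\mathbf p')$ with $\mathbf p'\in\mathcal P$. The coefficient of $\zeta^{bK^s+\nu(\mathbf p)}$ is therefore
$$\sum_{u=1}^h\big\langle\mathbf x_{b,\mathbf p}^{(u)},\mathbf w^{(u)}\big\rangle=\langle\mathbf x_{b,\mathbf p},\mathbf w\rangle.$$

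### 6.3 Resource Requirement Analysis

Each message has length $\lceil d/h\rceil$. The reply (7) is a linear form in $\mathbf w$. The worker stores its $d$ coefficients, updates them as messages arrive, and evaluates the form with $O(d)$ operations. Finally,
$$q\ \ge\ N\ \ge\ (1-3\exp(-c_1s))(q-K^s),$$
where $K^s\le q^{1-\epsilon}$ and $s=\Theta(\log q)$. Hence $1/N\le(1+q^{-c})/q$ for some $c=c(\alpha)>0$ and all large $q$. This completes the proof of Theorem 3. ∎

## 7 Extensions

### 7.1 Gradient Descent and Coordinate Descent

Both algorithms of [DSD21] compute $\mathbf{Xw}$ in their first round, and either of our schemes can replace that round. Their second round uses an encoding in which a new point adds $\lceil d/q\rceil$ numbers to each worker, and we keep it. Since all products are exact, the iterates do not change.

Suppose that $2t\le(1-\delta)m$ and $d\ge m$. With Theorem 2, the complete system then uploads $(k(\gamma)+O_\delta(\log^*t))d$ numbers per point. On long streams, its storage and download exceed those of [DSD21] by a factor of at most $1+\gamma+o(1)$.

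Coordinate descent queries sparse vectors. In both our schemes, each returned number can be computed in time proportional to the number of nonzero entries of the query, so this advantage is preserved when workers combine messages on arrival. Stragglers can be counted among the $t$ corrupt workers.

### 7.2 Scope of the Lower Bound

Theorem 1 concerns the product $\mathbf{Xw}$ in the model of Section 2.1. It does not cover other ways of computing gradients, or systems that re-encode the stored data interactively. It also needs the assumption that a source sees one point: a trusted party that collects $q$ points can encode them together with $U=m/q$ and no slack.

Within the model, the remaining question is whether constant upload is possible at constant slack. Theorem 2 shows that $O(\log^*t)$ suffices, while Theorem 1 gives only a constant lower bound in that regime.
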